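# A Short Proof of the Dimension Theorem for the Time Dependent Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abeledo, Fukasawa, Pessoa and Uchoa showed that the Time Dependent Traveling Salesman polytope on a depot and $n\ge5$ further cities has dimension $n(n-1)(n-2)$. Their proof is an induction whose basis is checked by computer. We give a short direct proof that treats all $n\ge5$ alike. The polytope projects onto the assignment polytope, and the directions lost in this projection are spanned by alternating sums of four tours. The same sums yield computer-free proofs of their three facet theorems, for the 2-cycle elimination constraints ($n\ge6$), the lifted subtour elimination constraints ($3\le|S|\le n-3$) and the alternating triangle clique constraints ($n\ge7$).

## 1 Introduction

In the Time Dependent Traveling Salesman Problem (TDTSP), the price of going from one city to another varies with the number of cities already visited. The formulation of Picard and Queyranne [6] represents a tour as a path in a layered graph. Abeledo, Fukasawa, Pessoa and Uchoa [1] studied the convex hull $P(n)$ of these paths. The theorem on which all their facet results for $P(n)$ rest is

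$$\dim P(n)=n(n-1)(n-2)\qquad\text{for } n\ge5 .$$

This note gives a simpler proof of it, with the following features:

- There is no induction on $n$, no base case and no list of independent tours. One identity among four tours serves for every $n\ge5$ and every layer.
- The upper and lower bounds are obtained together, as the dimension of an image plus that of a kernel. The rank of the Picard–Queyranne equations comes out as a consequence.
- The same identity can be applied on a face. We use it to reprove the three facet theorems of [1], over their full ranges and without computer verification.

The proof in [1] first finds the rank of the equations. It then verifies the case $n=5$ by computer, and passes from $n$ to $n+1$ by constructing $3n(n-1)$ further independent paths in several families. Dutta and Mahanta [3] prove the equivalent statement about the linear span of the tours. They also use a rank bound and an induction, started from a printed list of 61 permutations. Further facets are given by Miranda-Bront, Méndez-Díaz and Zabala [5], and a generalization of the lifted subtour elimination constraints is used in the recent algorithm of Soulignac [7].

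All the theorems below are due to [1], whose December 2010 numbering we quote. Our contribution is their proofs, which are assembled from classical ingredients: the cycle space of a graph, the dimension of the assignment polytope, and the indirect method for facets. Alternating sums of a few vertices are a known device for quadratic assignment polytopes, of which $P(n)$ is a projection; see Jünger and Kaibel [4]. The facet proofs also use the standard exchange argument for assignment costs of constant value, for which see Ćustić and Klinz [2].

Section 2 fixes the notation, and Section 3 contains the whole proof of the dimension theorem. Sections 4, 5 and 6 apply the method to the three families of facets. Two of those applications are proved in the Appendix.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of cities other than the depot. The layered digraph $G(n)$ has a node $(i,t)$ for each city $i$ and each position $t=1,\dots,n$. For $i\ne j$ and $1\le t\le n-1$, it has an arc $(i,j,t)$ from $(i,t)$ to $(j,t+1)$, with variable $x^t_{i,j}$ and unit vector $e^t_{i,j}$. The arcs with third index $t$ form *layer* $t$. Following [1], we call a permutation $v=(v_1,\dots,v_n)$ of $N$ an *s-path*. Its incidence vector is

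$$\chi(v)=\sum_{t=1}^{n-1}e^t_{v_t,v_{t+1}} .$$

**Definition 1** *The TDTSP polytope is $P(n)=\operatorname{conv}\{\chi(v): v \text{ an s-path}\}$. We write $L$ for the linear span of the differences $\chi(v)-\chi(v')$, so that $\dim P(n)=\dim L$.*

A vector $x$ *conserves flow* if inflow equals outflow at each node $(i,t)$ with $1<t<n$. Every $\chi(v)$ has this property, and hence so does every vector of $L$. We associate with $x$ the $n\times n$ matrix $y(x)$ given by

$$y_{i,t}(x)=\sum_{j\ne i}x^t_{i,j}\quad(t<n),\qquad y_{i,n}(x)=\sum_{j\ne i}x^{n-1}_{j,i}.$$

The map $y$ is linear, and $y(\chi(v))$ is the permutation matrix of $v$.

We use one textbook fact about graphs. The real circulations of a digraph are spanned by the signed incidence vectors of the cycles of its underlying graph. If that graph is connected, with $k$ nodes and $\ell$ edges, they form a space of dimension $\ell-k+1$.

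## 3 Dimension of the TDTSP Polytope

For distinct cities $a,b,c,d$ and a layer $t$, define the *rectangle*

$$\rho_t(a,b;c,d)=e^t_{a,c}-e^t_{b,c}-e^t_{a,d}+e^t_{b,d}.$$

The rectangles are precisely the signed incidence vectors of the 4-cycles within a layer.

Let $v^{ab}$ be the s-path obtained from $v$ by exchanging the cities $a$ and $b$, and consider

$$\Delta(v)=\chi(v)-\chi(v^{ab})-\chi(v^{cd})+\chi\big((v^{ab})^{cd}\big)\in L. \tag{1}$$

If $\{v_t,v_{t+1}\}$ is disjoint from $\{a,b\}$ or from $\{c,d\}$, the four terms cancel in pairs in layer $t$. Otherwise they form a rectangle there. Thus *$\Delta(v)$ consists of one rectangle for each step of $v$ between $\{a,b\}$ and $\{c,d\}$.*

**Lemma 1** *If $n\ge5$, then every rectangle has the form (1), and so belongs to $L$.*

**Proof** Write the positions around a circle, and let $v$ have $b,a,c,d$ at positions $t-1,t,t+1,t+2$ modulo $n$. As $n\ge5$, the cities $d$ and $b$ are not neighbors on the circle. So the only step of $v$ between $\{a,b\}$ and $\{c,d\}$ is the one from $a$ to $c$, and $\Delta(v)=\rho_t(a,b;c,d)$. ∎

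Let $Z_t$ be the space of circulations of layer $t$, that is, of vectors supported on this layer whose sum at each of its $2n$ nodes is zero.

**Lemma 2** *If $n\ge4$, then $Z_t$ has dimension $n^2-3n+1$ and is spanned by rectangles.*

**Proof** The layer is $K_{n,n}$ minus a perfect matching. It is connected, so $\dim Z_t=n(n-1)-2n+1$.

A cycle with a chord is the sum of two shorter cycles, so the chordless cycles span $Z_t$. Each node is adjacent to every node of the opposite side except the copy of its own city. A chordless cycle is therefore either a 4-cycle or a 6-cycle with the same three cities on both sides. In the latter case, take a node of a fourth city, on either side. Its edges to the three opposite nodes of the 6-cycle split that cycle into three 4-cycles. ∎

**Theorem 3** ([1, Theorem 3]) *If $n\ge5$, then $\dim P(n)=n(n-1)(n-2)$.*

**Proof** We compute the image and the kernel of $y$ on $L$.

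The image is spanned by the differences of permutation matrices, so it lies in the space of matrices with zero row and column sums. In terms of the matrix units $E_{i,t}$, that space has the basis $E_{i,t}+E_{n,n}-E_{i,n}-E_{n,t}$, where $i,t<n$. Each basis element is the difference of two permutation matrices related by a transposition. Hence the image has dimension $(n-1)^2$.

If $x\in L$ and $y(x)=0$, then by flow conservation every node has zero inflow and zero outflow. So $x\in Z_1\oplus\dots\oplus Z_{n-1}$. Conversely, $y$ vanishes on each $Z_t$, and $Z_t\subseteq L$ by Lemmas 1 and 2. The kernel is thus $Z_1\oplus\dots\oplus Z_{n-1}$, and

$$\dim L=(n-1)^2+(n-1)(n^2-3n+1)=n(n-1)(n-2).\qquad ∎$$

The formula fails for $n=4$, since 24 points cannot span dimension 24.

The proof also identifies the affine hull for $n\ge5$. On $G(n)$, the Picard–Queyranne equations amount to flow conservation together with unit row and column sums for $y(x)$. The inclusions that bounded the image and the kernel from above used only the homogeneous form of these equations. They therefore define the affine hull of $P(n)$, and their rank is $n(n-1)^2-n(n-1)(n-2)=n^2-n$.

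The rest of the paper concerns facets. A *cost function* is a function $f(v)=\gamma\cdot\chi(v)$ on s-paths. Constants are cost functions, because each s-path uses one arc of layer 1. Hence so is the slack $\sigma$ of any valid inequality. Call $v$ *tight* if $\sigma(v)=0$. We use the usual criterion: if some but not all s-paths are tight, the inequality defines a facet exactly when every cost function vanishing on the tight s-paths is a multiple of $\sigma$.

We shall need Lemmas 1 and 2 in the following form.

**Lemma 4** *Let $n\ge5$.*

*(a) Let $J$ be a set of at least five positions, including $t$ and $t+1$. The cities $a,b,c,d$ can be placed within $J$ so that $\Delta(v)=\rho_t(a,b;c,d)$, wherever the other cities are placed.*

*(b) If $\gamma$ is orthogonal to all rectangles of layer $t$, then $\gamma^t_{i,j}=\alpha_i+\beta_j$ on that layer, for suitable $\alpha,\beta$. The same holds for a layer from which one node has been deleted.*

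**Proof** For (a), repeat the proof of Lemma 1 with only the positions of $J$ on the circle, in increasing order. For (b), the arrays $\alpha_i+\beta_j$ form the orthogonal complement of the circulations, which are spanned by rectangles. This spanning property survives the deletion of a node, since in Lemma 2 the extra node could be taken on either side. ∎

## 4 2-Cycle Elimination Constraints

For $i\ne j$ and $1\le t\le n-2$, the 2-cycle elimination constraint of [1] is

$$x^t_{i,j}\le\sum_{k\in N\setminus\{i,j\}}x^{t+1}_{j,k}. \tag{2}$$

Put $p=t+1$. The slack is 1 if $v_p=j$ and $i\notin\{v_{p-1},v_{p+1}\}$, and it is 0 otherwise.

**Theorem 5** ([1, Theorem 5]) *For $n\ge6$, every inequality (2) is facet-defining for $P(n)$.*

**Proof** Let $f=\gamma\cdot\chi$ vanish on the tight s-paths. These include all s-paths avoiding the node $(j,p)$.

Every rectangle $\rho_u(a,b;c,d)$ avoiding $(j,p)$ is a sum (1) of four s-paths avoiding $(j,p)$. If $p\in\{u,u+1\}$, this is automatic in Lemma 1. Otherwise, put a city outside $\{a,b,c,d,j\}$ at position $p$ and apply Lemma 4(a) to the other $n-1\ge5$ positions. So $\gamma$ is orthogonal to all these rectangles. By Lemma 4(b), there are functions $w_q,g,h$ on the cities such that

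$$f(v)=\begin{cases}\sum_q w_q(v_q)&\text{if } v_p\ne j,\\[2pt] \sum_{q\ne p}w_q(v_q)+g(v_{p-1})+h(v_{p+1})&\text{if } v_p=j.\end{cases}$$

Two cities $k,l\ne j$ can occupy any two positions in an s-path avoiding $(j,p)$. Exchanging them shows that $w_q(k)-w_q(l)$ does not depend on $q$. Hence $\sum_{q\ne p}w_q(v_q)$ is constant on the s-paths through $(j,p)$, and we absorb this constant into $g$.

The tight s-paths through $(j,p)$ now give $g(k)+h(i)=0=g(i)+h(l)$ for all $k,l\notin\{i,j\}$. So $f$ takes the single value $-g(i)-h(i)$ on all s-paths of slack 1, and it is a multiple of the slack. ∎

That these facets are distinct is shown in Lemma 9, together with the same statement for the other families.

## 5 Lifted Subtour Elimination Constraints

Let $S\subset N$ and $R=N\setminus S$, and put $s=|S|$ and $m=|R|$. We call $S$ and $R$ the two *classes*. The *word* of an s-path is obtained by replacing each city with the letter of its class. Exponents denote repeated letters, and a *block* is a maximal run of the letter $S$.

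The lifted subtour elimination constraints of [1] are

$$\sum_{i\in S}y_{i,1}(x)+\sum_{t=1}^{m}\sum_{i\in R}\sum_{j\in S}x^t_{i,j}\ge1, \tag{3}$$

$$\sum_{i\in S}y_{i,n}(x)+\sum_{t=s}^{n-1}\sum_{i\in S}\sum_{j\in R}x^t_{i,j}\ge1. \tag{4}$$

The left side of (3) counts the blocks that start within the first $m+1$ positions. There is at least one, since the word has only $m$ letters $R$. An s-path is tight exactly when the second block of its word, if any, starts at position $m+2$ or later. As observed in [1], reversing all s-paths is a symmetry of $P(n)$ that interchanges (3) and (4).

The next lemma reduces a question about permutations to one about words. Call a pair of cities *split* if it has one city in each class. For $X\in\{S,R\}$, the rectangle $\rho_t(a,b;c,d)$ has *type* $X{\ast}$ if $a,b\in X$ and $\{c,d\}$ is split. It has type ${\ast}X$ if $\{a,b\}$ is split and $c,d\in X$. These four types make up the *odd* rectangles, those involving an odd number of cities of $S$.

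**Lemma 6** *Let $s,m\ge3$, and consider a valid inequality whose slack depends only on the word. Suppose that the linear span $W$ of the incidence vectors of tight s-paths contains every odd rectangle. Then each cost function vanishing on the tight s-paths has the form*

$$f(v)=K+\sum_{t=1}^n\mu_tz_t+\sum_{t=1}^{n-1}\lambda_tz_tz_{t+1}, \tag{5}$$

*where $z_t=1$ if $v_t\in S$ and $z_t=0$ otherwise.*

**Proof** Let $f=\gamma\cdot\chi$, so that $\gamma$ is orthogonal to $W$. For five distinct cities we have

$$\rho_t(a,b;c,d)=\rho_t(a,b;c,k)+\rho_t(a,b;k,d),$$

and similarly in the first pair. If neither $\{a,b\}$ nor $\{c,d\}$ is split, choose $k\notin\{a,b\}$ in the class not containing $c,d$. Both terms on the right are odd, so $\gamma\cdot\rho_t(a,b;c,d)=0$.

If $a,c\in S$ and $b,d\in R$, the same identities show that $\gamma\cdot\rho_t(a,b;c,d)$ is unchanged when one city is replaced by an unused city of its class. Since $s,m\ge3$, such replacements connect all choices of $a,b,c,d$. Let $\lambda_t$ be the common value.

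After subtracting $\lambda_t$ from $\gamma^t_{i,j}$ for all $i,j\in S$, we are left with a vector orthogonal to every rectangle. Lemma 4(b) then gives

$$f(v)=\sum_t w_t(v_t)+\sum_t\lambda_tz_tz_{t+1}.$$

Let $a,c$ be distinct cities of one class. The arc $(a,c,t)$ occurs in an odd rectangle, and hence in a tight s-path. Exchanging $a$ and $c$ in that s-path gives $w_t(a)-w_t(c)=w_{t+1}(a)-w_{t+1}(c)$. Thus $w_t(a)-w_1(a)$ depends only on $t$ and on the class of $a$. As $\sum_tw_1(v_t)$ is constant, (5) follows. ∎

**Theorem 7** ([1, Theorem 9]) *For $n\ge6$ and $3\le|S|\le n-3$, inequalities (3) and (4) are facet-defining for $P(n)$.*

The proof is in the Appendix. It checks the hypothesis of Lemma 6 with a table of nine word patterns, and then determines the coefficients in (5).

## 6 Triangle Clique Constraints

Let $|S|=3$, and let $I$ be the set of all odd layers or the set of all even layers. The alternating triangle clique constraint of [1] is

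$$\sum_{t\in I}\ \sum_{i,j\in S,\ i\ne j}x^t_{i,j}\le1. \tag{6}$$

Call the pairs of positions $\{t,t+1\}$ with $t\in I$ *dominoes*. They are disjoint, so the cities of $S$ fill at most one of them. An s-path is tight exactly when they fill one.

**Theorem 8** ([1, Theorem 12]) *For $n\ge7$, every inequality (6) is facet-defining for $P(n)$.*

This is also deduced from Lemma 6 in the Appendix. It remains to tell the facets apart. Rectangles do so for all the families at once, which gives the distinctness assertions in Theorems 5, 9 and 12 and in Lemmas 10, 13 and 14 of [1].

**Lemma 9** *The inequalities covered by Theorems 5, 7 and 8 define pairwise different facets.*

**Proof** Say that an inequality *detects* a rectangle if its coefficient vector is not orthogonal to it. Two inequalities defining the same facet have proportional slacks on $P(n)$. By Lemma 1, they detect the same rectangles.

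Inequality (2) detects the rectangles containing $(i,j,t)$ or $(j,i,t+1)$. Inequalities (3), (4) and (6) detect the rectangles with both pairs split that lie in the layers $\{1,\dots,m\}$, $\{s,\dots,n-1\}$ and $I$, respectively. Since $3\le m\le n-3$, the set of layers involved identifies the family.

For (2), the arc $(i,j,t)$ is the only one common to all detected rectangles of the earlier layer. For the other families, the detected rectangles determine the unordered partition $\{S,R\}$, and the layers determine $s$ and, for (6), the set $I$.

The only remaining possibility is that $S$ and $R$ give the same facet (3), or the same facet (4), when $s=m$. But the word $RSR^{m-1}S^{s-1}$ is tight for (3) written for $S$, and not for (3) written for $R$. Reversal settles (4). ∎

## Appendix

### Proof of Theorem 7

By reversal it suffices to treat (3). The word $S^sR^m$ is tight, while a word beginning with $SRS$ is not.

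**The odd rectangles lie in $W$.** A *template* is a word with $s-1$ letters $S$, $m-1$ letters $R$ and two stars, such that both ways of replacing the stars by one $S$ and one $R$ give tight words.

Suppose a template shows $X{\ast}$ at positions $t,t+1$, and let $\rho_t(a,b;c,d)$ have type $X{\ast}$. Form $v$ by putting $a,c$ at positions $t,t+1$, then $d$ at the other star, $b$ at another letter $X$, and the remaining cities according to their classes. All four s-paths in (1) are tight, so $\Delta(v)\in W$. Apart from $\rho_t(a,b;c,d)$, each rectangle in $\Delta(v)$ has the type and layer of another occurrence of $X{\ast}$ or ${\ast}X$ in the template, with the same letter $X$. If all rectangles of those types and layers are in $W$, then so is $\rho_t(a,b;c,d)$. The same argument applies to type ${\ast}X$.

The table applies this rule to each type in each layer. The last column lists the other occurrences that may be present, all of which are settled by earlier rows.

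| Row | Type | Layer | Template | Other occurrences |
|---|---|---|---|---|
| 1 | $R{\ast}$ | $1\le t<m$ | $R^t{\ast}SR^{m-1-t}S^{s-2}{\ast}$ | none |
| 2 | ${\ast}R$ | $2\le t\le n-1$ | $R^i{\ast}S^j{\ast}R^{m-1-i}S^{s-1-j}$ | $R{\ast}$ in layer $i$ |
| 3 | $R{\ast}$ | $m\le t\le n-1$ | $R{\ast}S^{t-m}R^{m-2}{\ast}S^{n-1-t}$ | $R{\ast}$ in layer 1, ${\ast}R$ in layer 2 |
| 4 | ${\ast}R$ | $t=1$ | ${\ast}R^{m-1}{\ast}S^{s-1}$ | $R{\ast}$ in layer $m$ |
| 5 | ${\ast}S$ | $1\le t<m$ | $R^{t-1}{\ast}S^{s-1}R^{m-t}{\ast}$ | none |
| 6 | $S{\ast}$ | $t=n-1$ | ${\ast}SR^{m-1}S^{s-2}{\ast}$ | ${\ast}S$ in layer 1 |
| 7 | ${\ast}S$ | $t=m$ | $R^{m-1}{\ast}S^{s-1}{\ast}$ | $S{\ast}$ in layer $n-1$ |
| 8 | ${\ast}S$ | $m<t\le n-1$ | ${\ast}S^{t-m-1}R^{m-1}{\ast}S^{n-t}$ | ${\ast}S$ in layer 1 |
| 9 | $S{\ast}$ | $1\le t\le n-2$ | $R^iS^j{\ast}R^{m-1-i}S^{s-1-j}{\ast}$ | ${\ast}S$ in layer $t+1$, $S{\ast}$ in layer $n-1$ |

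In row 2, choose $i+j=t-2$ with $0\le i\le m-2$ and $0\le j\le s-1$. In row 9, choose $i+j=t$ with $0\le i\le m-1$ and $1\le j\le s-1$. Every entry is a template, because in neither filling does a second block start before position $m+2$. So Lemma 6 applies.

**The coefficients in (5).** Let $f$ be a cost function vanishing on the tight s-paths. In (5), a block occupying positions $i,\dots,j$ contributes $\mu_i+\dots+\mu_j+\lambda_i+\dots+\lambda_{j-1}$. Taking partial sums, we may write

$$f=K+\sum_{\text{blocks }[i,j]}(\alpha_i+\beta_j).$$

For $1\le i\le m$ and $0\le d\le s-1$, consider the tight word

$$R^{i-1}S^{d+1}R^{m-i+1}S^{s-1-d}. \tag{7}$$

Its blocks are $[i,i+d]$ and, if $d<s-1$, also $[m+d+2,n]$. Comparing $i$ with $i+1$ for fixed $d$ gives

$$\alpha_i-\alpha_{i+1}=\beta_{i+d+1}-\beta_{i+d}\qquad(1\le i<m,\ \ 0\le d<s).$$

The ranges of $i+d$ for consecutive values of $i$ overlap, and together they cover $1,\dots,n-2$. So all these differences have one value $\theta$.

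Now add $\theta(i-1)$ to every $\alpha_i$, subtract $\theta j$ from every $\beta_j$, and add $\theta s$ to $K$. This leaves $f$ unchanged, because the block lengths sum to $s$. After also moving a constant from $\beta$ to $\alpha$, we have

$$\alpha_1=\dots=\alpha_m,\qquad\beta_1=\dots=\beta_{n-1}=0.$$

In (7), the choice $d=s-1$ gives $\alpha_1=-K$. The other choices then give $\alpha_k+\beta_n=0$ for $m+2\le k\le n$. As $n-1\ge m+2$, the word $S^{s-1}R^{m-1}SR$ is tight, and it gives $\alpha_{n-1}=0$. Hence $\beta_n=0$, and $\alpha_k=0$ for all $k\ge m+2$. Finally, $R^mS^s$ gives $\alpha_{m+1}=-K$.

Thus each block starting within the first $m+1$ positions contributes $-K$, and the other blocks contribute nothing. That is, $f=-K\sigma$. ∎

### Proof of Theorem 8

Since $n\ge7$, there are at least three dominoes, and $m\ge4$. Tight s-paths exist, and an s-path with $S$ at positions $1,3,5$ is not tight.

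**The odd rectangles lie in $W$.** First take a rectangle in layer $t$ with exactly one city of $S$. Put the other two cities of $S$ on a domino disjoint from $\{t,t+1\}$, and apply Lemma 4(a) to the remaining $n-2\ge5$ positions. All four s-paths in (1) are tight, so the rectangle lies in $W$.

For the other odd rectangles, write $S=\{a,b,c\}$ and let $d\in R$. For adjacent positions $p,q$, let $\rho[p,q]$ be the rectangle with $a,b$ at position $p$ and $c,d$ at position $q$, signed so that the arc joining $a$ and $c$ has coefficient $+1$. There are three cases.

1. *Position $p$ lies in a domino $\{p,p'\}$ with $p'\ne q$.* Put $a,b,c$ at $p,p',q$, and put $d$ at a position not adjacent to the domino. The four s-paths in (1) are tight, and $\Delta(v)=\rho[p,q]$.

2. *The pair $\{p,q\}$ is a domino.* For another domino $\{p',q'\}$, put $a,c,b,d$ at $p,q,p',q'$. The four s-paths are tight, since $c$ always shares a domino with $a$ or $b$. Up to rectangles from case 1, $\Delta(v)$ equals $\rho[p,q]+\rho[p',q']$. Three dominoes thus give three rectangles whose pairwise sums lie in $W$, so each of them lies in $W$.

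3. *Position $p$ lies in no domino.* Then $p\in\{1,n\}$. By reversal we may assume that $p=1$, so that $\{2,3\}$ and $\{4,5\}$ are dominoes. Choose distinct $g,h\in R\setminus\{d\}$, and put $D(v)=\chi(v)-\chi(v^{ab})$. Cancelling the terms in layers 2, 3 and 5 gives
$$D(a,c,b,d,\dots)+D(g,c,a,d,b,h,\dots)-D(a,d,g,c,b,h,\dots)=\rho[1,2]+\rho[5,4].$$
All six s-paths on the left are tight, and $\rho[5,4]\in W$ by case 2. Hence $\rho[1,2]\in W$.

**The coefficients in (5).** By Lemma 6, a cost function $f$ vanishing on the tight s-paths has the form (5). Fill a domino with two cities of $S$, and move the third among the positions neither in nor adjacent to that domino. This shows that $\mu$ is constant on those positions.

Let $u=\min I$. From the first three dominoes we find that $\mu$ is constant on $\{u+3,\dots,n\}$, on $\{1,n\}$ and on $\{1,\dots,u+2\}$, respectively. So $\mu$ is constant, and $\sum_t\mu_tz_t$ can be absorbed into $K$. The same words now give $\lambda_t=-K$ for $t\in I$.

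A word with three consecutive letters $S$ is tight, so $\lambda_t+\lambda_{t+1}=-K$ for $1\le t\le n-2$. Hence $\lambda_t=0$ for $t\notin I$, and $f=K\sigma$. ∎
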